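# Quantum Greedy Learning for Cardinality-Constrained Submodular Maximization with Nearly Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many quantum value queries are needed to maximize a monotone submodular function over subsets of at most $k$ out of $n$ elements. The best previous algorithm attains the ratio $1-1/e-\varepsilon$ with $\tilde{\mathcal O}_\varepsilon(\min\{\sqrt n,\,n/k\})$ queries. We propose Quantum Greedy Learning (QGL) and prove that it attains the same ratio with $\tilde{\mathcal O}_\varepsilon(\sqrt{n/k})$ queries. A matching lower bound holds for every constant ratio, which determines the query complexity for all $k$ up to polylogarithmic factors. QGL makes greedy decisions from empirical marginal gains, as submodular bandit algorithms do, but it makes them in superposition. The main step is to bound the disturbance caused by elements whose gain lies within the confidence radius of the threshold.

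## 1 Introduction

Sensor placement, data summarization, and influence maximization all ask for a small set that maximizes a utility with diminishing returns.

**Definition 1.** A function $f:2^\Omega\to\mathbb R_{\ge0}$ is *monotone submodular* if, for all $X\subseteq X'\subseteq\Omega$ and $j\in\Omega$,
$$f(X\cup\{j\})-f(X)\ \ge\ f(X'\cup\{j\})-f(X')\ \ge\ 0 .$$

Under a cardinality constraint $k$, the greedy algorithm attains the ratio $1-1/e$ (Nemhauser et al., 1978). Classically, $\mathcal O_\varepsilon(n)$ value queries suffice to come within $\varepsilon$ of this ratio (Li et al., 2022), and $\tilde\Omega(n)$ are necessary (Peng and Rubinstein, 2025).

Lee et al. (2021) asked for the quantum query complexity of submodular maximization. Jiang et al. (2026) recently obtained the bound $\tilde{\mathcal O}_\varepsilon(\min\{\sqrt n,n/k\})$ under a cardinality constraint. Its two terms correspond to two quantum effects. Search gives a square-root speedup, and a single query gives a noisy sample of the marginal gains of about $k$ elements at once. Combining the effects is difficult, because search can lose its speedup under a constant rate of noise (Regev and Schiff, 2008). Moreover, elements that share a query change each other's gains.

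Part of our analysis resembles that of Fourati et al. (2023) for stochastic submodular bandits. They run a greedy rule on empirical marginal gains and require submodularity only of the expectations. On a clean event, every estimate lies within a confidence radius of its mean, and each decision loses only a multiple of that radius. A similar principle holds for our threshold greedy rule, whose estimates are quantum observables.

Here the confidence radius has a second use. A comparison with a margin larger than the radius has an almost certain outcome, so it can be made without damaging the superposition. Only the elements inside the radius cause damage, and we arrange for them to be present rarely.

**Contributions:**

**i.** We propose QGL and prove that it attains the expected ratio $1-1/e-\varepsilon$ with $\sqrt{n/k}\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ queries (Theorem 1). For $k=\sqrt n$, this lowers the best known bound from $\tilde{\mathcal O}(n^{1/2})$ to $\tilde{\mathcal O}(n^{1/4})$.

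**ii.** We give a procedure that searches simultaneously for many interacting elements of large marginal gain, using only noisy estimates (Lemmas 3 and 4).

**iii.** We show by a standard hybrid argument that the dependence on $n/k$ is optimal (Theorem 2).

**Related Work:** The closest result is that of Jiang et al. (2026), who also give a $(1/2-\varepsilon)$-approximation with $\mathcal O_\varepsilon(\log n)$ queries for the unconstrained problem. Reading many marginal gains from one phase query is their idea, and it is related to the gradient algorithm of Jordan (2005). Belovs (2015) obtained a square-root speedup for group testing, where the oracle is a particular coverage function.

Greedy algorithms with estimated values are also analyzed by Nie et al. (2022) and Bhawalkar et al. (2025). Decreasing thresholds come from Badanidiyuru and Vondrák (2014). Adding random batches of elements above a threshold is standard in parallel algorithms (Chekuri and Quanrud, 2019; Fahrbach et al., 2019).

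Alternating small rotations with tests is the Zeno technique of Kwiat et al. (1995). Our schedule of tests resembles the interleaving of amplification and verification in Høyer et al. (2003). Their inputs are separate bounded-error subroutines, whereas ours interact and have no promised gap.

## 2 Problem Statement

Let $|\Omega|=n\ge2$ and $1\le k\le n$. Let $f$ be monotone submodular, with values given exactly by binary strings of a fixed length. A query applies the unitary
$$|X\rangle|z\rangle\mapsto|X\rangle|z\oplus f(X)\rangle .$$
Any subset may be queried, and only queries are counted. For any real $c$, two queries implement $|X\rangle\mapsto e^{\mathrm i cf(X)}|X\rangle$.

Let $OPT$ maximize $f$ among sets of size at most $k$. An algorithm has ratio $\alpha$ if it always returns a set $S$ with $|S|\le k$, and $\mathbb E f(S)\ge\alpha f(OPT)$. We assume $f(\Omega)>0$, since the problem is otherwise trivial.

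For $A\subseteq\Omega$, we write $A(q)$ for a random set containing each element of $A$ independently with probability $q$.

## 3 Proposed QGL Algorithm

Fix $0<\varepsilon\le1/8$ and a sufficiently large absolute constant $C$. Set
$$\gamma=\frac1{\lceil C\varepsilon^{-1}\log_2^3n\rceil},\quad \mathrm{rad}=2\gamma,\quad \eta=\gamma^5,\quad \rho=\gamma^6,\quad m=\gamma^{-11},\quad p=\frac{2\gamma^{14}k}{n}.$$

If $k<\gamma^{-4}$, we run ordinary greedy with the maximum-finding algorithm of Dürr and Høyer (1996), which uses $\mathcal O(\sqrt n)$ queries and succeeds with probability at least $1/2$. Repeating each search $\mathcal O(\log(k/\varepsilon))$ times gives ratio $1-1/e-\varepsilon$ with $\mathcal O(\gamma^{-7}\sqrt{n/k})$ queries. From now on $k\ge\gamma^{-4}$, which implies $p\ge n^{-4}$.

Let $L$ be the least positive integer with $\theta:=\pi/2^{L+1}\le\sqrt p$. Let $K$ be the least positive integer with $2^Kpm\ge1$, and let $B=\lceil\log_2n\rceil$. All three are $\mathcal O(\log n)$. Define
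$$h=2(L+1)\,\mathrm{rad},\qquad a_e=1-2\varepsilon+eBh\quad(e=0,\dots,K).$$
For large $C$, we have $a_K\le1-\varepsilon$ and $\gamma(L+1)\le1/1600$.

QGL keeps a solution $S$ and a number $H$ intended to bound every marginal gain at $S$. Each phase works with
$$g(X)=\frac{f(S\cup X)-f(S)}H,\qquad g(J\mid X)=g(X\cup J)-g(X),\qquad \Delta_j(X)=g(\{j\}\mid X).$$

A phase first explores, by building a collection of *samplers*. These are procedures that return random sets. A *draw* from the collection activates each sampler independently with probability $1/2$, runs the active ones independently, and concatenates their outputs into a list. We write $N$ for the length of this list and $R$ for the set of its entries. The phase then commits to one draw.

**Algorithm 1: QGL**

1. Set $S\leftarrow\emptyset$, $H\leftarrow f(\Omega)$, and the remaining budget $\kappa\leftarrow k$.
2. For phase $i=1,\dots,\gamma^{-2}$:
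   - Start a new collection with $m$ samplers that each return $\Omega(p)$. They form epoch $0$.
   - For epoch $e=1,\dots,K$, do the following $m$ times. Store $m$ independent draws $R_1,\dots,R_m$ from the current collection as a *pool*. Append the sampler $\mathrm{Collect}(2^ep,a_{e-1})$, which always uses this pool.
   - Take one further draw. If $N<\kappa$, set $S\leftarrow S\cup R$ and $\kappa\leftarrow\kappa-N$. Otherwise, add $\kappa$ entries of the list to $S$, chosen uniformly without replacement, and return $S$.
   - If $i$ is a multiple of $1/\gamma$, set $H\leftarrow(1-\varepsilon/2)H$.
3. Return $S$.

Pools are stored classically, so a sampler never calls another sampler. Collect finds the elements of large expected gain in a random subset of $\Omega$.

**Algorithm 2: $\mathrm{Collect}(q,a)$**

1. Sample $U\sim\Omega(q)$ and set $X\leftarrow\emptyset$.
2. Repeat $\gamma^{-2}$ times: choose $b\in\{1,\dots,B\}$ uniformly and set $X\leftarrow X\cup\mathrm{Filter}(U\setminus X,\ a+(b-1)h)$.
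3. Return $X$.

**Algorithm 3: $\mathrm{Filter}(U',a')$**

1. Prepare a *membership* qubit $|0\rangle$ for each element of $U'$. Basis states of these qubits are sets $T\subseteq U'$.
2. For $t=1,\dots,2^L$:
   - Rotate every membership qubit by the angle $\theta$, so that $|0\rangle\mapsto\cos\theta|0\rangle+\sin\theta|1\rangle$.
   - Let $2^\ell$ be the largest power of two dividing $t$, and apply $\mathrm{Test}(a'+(2\ell+1)\mathrm{rad})$. We call $\ell$ the *level* of this test.
3. Measure and return the membership set.

**Algorithm 4: $\mathrm{Test}(\tau)$**

1. Independently sample $x$ uniformly from $[1/4,3/4]$ and masks $M_1,\dots,M_m\sim\Omega(\rho)$. For each $r$ and $j\in M_r$, prepare a fresh *probe* qubit $\sqrt{1-x}|0\rangle+\sqrt x|1\rangle$. Call their joint state $\phi$. Its basis states are tuples of sets $Z_r\subseteq M_r$.
2. Controlled on the membership set $T$, apply to the probes the diagonal unitary
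$$\Phi_T=\exp\Big(\mathrm i\gamma\sum_{r=1}^m g\big(R_r\cup(T\cap Z_r)\big)\Big).$$
3. Let $Y_{j,r}$ be the Pauli $Y$ operator on probe $(j,r)$. Define the empirical gain
$$\bar\Delta_j=\frac1{2\gamma\rho m\sqrt{x(1-x)}}\sum_{r:\,j\in M_r}Y_{j,r}.$$
For each $j\in U'$, controlled on the spectral projector $\{\bar\Delta_j<\tau\}$, swap membership qubit $j$ with a fresh *discard* qubit $|0\rangle$.
4. Apply $\Phi_T^{-1}$, reading $T$ as the union of the membership and discard sets. These probe and discard qubits are never used again.

A test costs $4m$ queries and measures nothing. An element that always passes rotates from $|0\rangle$ to $|1\rangle$. An element that always fails is reset at every step, so it enters each test with probability at most $p$.

**Remark 1.** The varying thresholds are what control the noise. Tests of level $\ell$ occur at most $2^{L-\ell}$ times. An element that is uncertain at this level fails every test of a higher level, so its amplitude at a level-$\ell$ test is at most $2^\ell\theta$. The product of these two quantities is constant.

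## 4 Query Complexity Analysis

We first analyze one sampler, then one phase, and finally the whole algorithm. Until the proof of Theorem 1, we assume that $H$ is *valid*, meaning that $\Delta_j(\emptyset)\le1$ for all $j$. Each $\Delta_j$ is then a non-increasing function with values in $[0,1]$.

A quantity is *negligible* if it is at most $n^{\mathcal O(1)}\exp(-\Omega(\varepsilon/\gamma))$, with absolute implied constants. The algorithm has $n^{\mathcal O(1)}$ steps, because $\gamma^{-4}\le n$. For large $C$, all negligible terms below therefore sum to at most $1/n\le\varepsilon$.

Consider a sampler $\mathrm{Collect}(q,a)$ whose pool consists of independent copies of a random set $R$. Define
$$v(j)=\mathbb E\,\Delta_j(R),\qquad A=\{j:v(j)\ge a\},\qquad W=A(q)\cup\Omega(p),$$
where $A(q)$, $\Omega(p)$, and $R$ are independent. We assume for now that
$$\mathbb E[\Delta_j(R)-\Delta_j(R\cup W)]\le\eta\qquad\text{for all }j. \tag{1}$$
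Lemma 5 will establish this condition.

The empirical loss of gain caused by a set $X$ is
$$\lambda_j(X)=\frac1m\sum_{r=1}^m\big[\Delta_j(R_r)-\Delta_j(R_r\cup X)\big].$$
It is non-decreasing in $X$ and lies in $[0,1]$. The *clean event* $\mathcal E$ for the pool is that, for all $j$,
$$\Big|\frac1m\sum_r\Delta_j(R_r)-v(j)\Big|\le\eta\qquad\text{and}\qquad\mathbb E_W\lambda_j(W)\le2\eta .$$

Call a set $T$ *stable* if $\mathbb E_{M\sim\Omega(\rho)}\lambda_j(T\cap M)\le5\eta$ for every $j$. Subsets of stable sets are stable. Call $U$ *typical* if $(A\cap U)\cup\Omega(p)$ is unstable with probability at most $e^{-1/(2\gamma)}$.

**Lemma 1.** *Under (1), the event $\mathcal E$ fails with negligible probability. For any pool satisfying $\mathcal E$, the set $U\sim\Omega(q)$ is typical except with negligible probability.*

The proof is in Appendix A. For Lemmas 2 to 4, fix a pool satisfying $\mathcal E$.

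**Lemma 2.** *Let $T$ be stable, and suppose the commuting observables $\bar\Delta_j$, $j\in T$, are measured in the state $\Phi_T\phi$. Except with negligible probability over $x$, the masks, and the outcomes, $|\bar\Delta_j-v(j)|\le\mathrm{rad}$ for all $j\in T$.*

*Proof.* Fix $x$ and $j\in T$. For $j\in M_r$, tracing out the other probes gives
$$\langle Y_{j,r}\rangle=2\sqrt{x(1-x)}\ \mathbb E_{Z_r\sim M_r(x)}\sin\Big(\gamma\Delta_j\big(R_r\cup((T\cap Z_r)\setminus\{j\})\big)\Big).$$
For $z\in[0,1]$, we have $z-\gamma^2/6\le\sin(\gamma z)/\gamma\le z$. Also, $Z_r\subseteq M_r$, and $M_r\setminus\{j\}$ is independent of whether $j\in M_r$. Stability and $\mathcal E$ therefore give
$$v(j)-6\eta-\gamma^2/6\ \le\ \mathbb E\bar\Delta_j\ \le\ v(j)+\eta .$$
In particular, the bias is at most $\gamma$.

Given the masks, $\Phi_T\phi$ is a tensor product over $r$. Including the randomness of the masks, $\bar\Delta_j$ is thus an average of $m$ independent variables. Each has magnitude at most $2/(\gamma\rho)$ and second moment at most $2/(\gamma^2\rho)$. By Bernstein's inequality, a deviation larger than $\gamma$ has probability at most $2\exp(-\Omega(m\rho\gamma^4))=2\exp(-\Omega(1/\gamma))$. A union bound over $j$ completes the proof. ∎

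For a test with threshold $\tau$, call $j$ *high* if $v(j)\ge\tau+\mathrm{rad}$, *low* if $v(j)<\tau-\mathrm{rad}$, and *uncertain* otherwise. For $D\subseteq T$, let $\Pi_{T,D}$ be the projector onto the outcome $\{j\in T:\bar\Delta_j<\tau\}=D$. Given $x$ and the masks, the test is the isometry
$$V|T\rangle=\sum_{D\subseteq T}|T\setminus D\rangle|D\rangle\otimes\Phi_T^{-1}\Pi_{T,D}\Phi_T\phi .$$

The *ideal test* keeps all high elements and discards all low ones. If $J$ and $T_{\rm low}$ are the uncertain and low elements of $T$, it is the isometry
$$V^\circ|T\rangle=\sum_{D\subseteq J}|T\setminus(D\cup T_{\rm low})\rangle|D\cup T_{\rm low}\rangle\otimes\Phi_T^{-1}\Pi_{J,D}\Phi_T\phi .$$

Under either map, $T$ is the union of the first two output registers. Different sets $T$ are therefore sent into orthogonal subspaces. Moreover, $\|(V-V^\circ)|T\rangle\|^2$ is twice the probability that a high element of $T$ fails or a low one passes. By Lemma 2,
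$$\mathbb E\|(V-V^\circ)|T\rangle\|^2\ \text{ is negligible for every stable }T. \tag{2}$$

An ideal test can still disturb a high element $u$, because the probes of uncertain elements may record its presence. For high $u\in T$, separate its membership qubit and write
$$V^\circ|T\rangle=|1\rangle_u\otimes\xi,\qquad V^\circ|T\setminus\{u\}\rangle=|0\rangle_u\otimes\xi',\qquad d_u(T)=\|\xi-\xi'\|^2 .$$

**Lemma 3.** *If $T$ is stable and $J$ is its set of uncertain elements, then, in expectation over $x$ and the masks,*
$$\mathbb E\sum_{u\in T\text{ high}}d_u(T)\le40\gamma|J| .$$

*Proof.* We have $\xi=\Phi_T^{-1}\Lambda\Phi_T\phi$ and $\xi'=\Phi_{T\setminus\{u\}}^{-1}\Lambda\Phi_{T\setminus\{u\}}\phi$ for the same isometry $\Lambda$. This isometry appends the output labels and acts only on the probes of $J$.

Fix a basis value of all probes outside $J$. Put
$$J_r=J\cap M_r,\qquad C_{r,u}=R_r\cup\big((T\cap Z_r)\setminus(J\cup\{u\})\big).$$
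If $u\in Z_r$, then $u$ contributes to the $r$th phase an amount between $\gamma\Delta_u(C_{r,u}\cup J_r)$ and $\gamma\Delta_u(C_{r,u})$, whatever the probes of $J$ contain. Otherwise it contributes nothing.

On this block, therefore, $\Phi_T$ equals $\Phi_{T\setminus\{u\}}\Theta$ up to a scalar phase, where $\Theta$ is diagonal with phases of magnitude at most
$$\begin{aligned}\chi_u&=\gamma\sum_r\mathbf 1[u\in Z_r]\big(\Delta_u(C_{r,u})-\Delta_u(C_{r,u}\cup J_r)\big)\\&=\gamma\sum_r\mathbf 1[u\in Z_r]\big(g(J_r\mid C_{r,u})-g(J_r\mid C_{r,u}\cup\{u\})\big).\end{aligned}$$
The scalar phase cancels, and $\|\Theta^{-1}\Lambda\Theta-\Lambda\|^2\le\min\{2,2\chi_u\}^2\le4\chi_u$. Summing over the orthogonal blocks gives $d_u(T)\le4\,\mathbb E_Z\chi_u$, where $Z_r\sim M_r(x)$.

For fixed masks, let
$$F_r(x)=\mathbb E_{Z_r\sim M_r(x)}\,g\big(J_r\mid R_r\cup((T\setminus J)\cap Z_r)\big).$$
Differentiating in each inclusion probability (the Margulis–Russo formula) gives
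$$-xF_r'(x)=\sum_{u\in T\setminus J}\mathbb E_Z\Big[\mathbf 1[u\in Z_r]\big(g(J_r\mid C_{r,u})-g(J_r\mid C_{r,u}\cup\{u\})\big)\Big].$$
Every term is nonnegative by submodularity. The density of $x$ is at most $2$, so
$$\mathbb E_x\sum_{u\in T\text{ high}}d_u(T)\le8\gamma\sum_r\big(F_r(0)-F_r(1)\big).$$
Submodularity also gives
$$F_r(0)-F_r(1)\le\sum_{j\in J_r}\Big[\Delta_j(R_r)-\Delta_j\big(R_r\cup((T\cap M_r)\setminus\{j\})\big)\Big].$$
Each $j\in J$ belongs to $M_r$ with probability $\rho$, independently of the rest of the mask. By stability, the sum of the right side over $r$ has expectation at most $5\eta\rho m|J|=5|J|$. ∎

**Lemma 4.** *Let $U$ be typical, $U'\subseteq U$, and $a'\ge a$. Replacing all tests in $\mathrm{Filter}(U',a')$ by ideal tests changes its output distribution negligibly in total variation. With ideal tests, the output $T_{\rm out}$ is contained in $A$, and*
$$\mathbb E\big|\{u\in U'\setminus T_{\rm out}:v(u)\ge a'+h\}\big|\le\frac{(\sqrt s+1)^2}{16},$$
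*where $s=|\{j\in U':a'\le v(j)<a'+h\}|$.*

*Proof.* Consider the process with ideal tests. Let $\psi_t$ be its state just before test $t$, and let $T_t$ have the distribution obtained by measuring the membership qubits of $\psi_t$. The state $\psi_t$ is independent of the coins of test $t$.

*Comparison with the real process.* Elements outside $A$ are low for every test, so their qubits are $|0\rangle$ after every test. This gives $T_{\rm out}\subseteq A$. It also shows that $T_t\setminus A$ has the distribution $(U'\setminus A)(\sin^2\theta)$.

Since $\sin^2\theta\le p$ and $U$ is typical, $T_t$ is unstable with probability at most $e^{-1/(2\gamma)}$. By (2) and orthogonality, $\mathbb E\|(V-V^\circ)\psi_t\|^2$ is negligible. The final real and ideal states differ by at most $\sum_t\|(V-V^\circ)\psi_t\|$, which proves the first claim.

*Presence of uncertain elements.* Let $s_\ell$ count the elements of $U'$ that are uncertain at level $\ell$. Then $\sum_\ell s_\ell=s$, and each of these elements is low at every higher level.

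If test $t$ has level $\ell$, then $t-2^\ell$ is either zero or the time of a test of higher level. These $s_\ell$ elements are therefore absent just after that time. A rotation increases the norm of the component in which a given element is present by at most $\theta$, and a test cannot increase it. Hence $T_t$ contains at most $s_\ell(2^\ell\theta)^2$ uncertain elements in expectation.

*Progress of high elements.* Fix $u\in U'$ with $v(u)\ge a'+h$, so that $u$ is high at every level. Let $V^u$ act as the identity on its membership qubit, and act on the other qubits as $V^\circ$ does when $u$ is absent. For fixed coins, orthogonality gives
$$\delta_{t,u}:=\|(V^\circ-V^u)\psi_t\|^2=\sum_{T\ni u}\Pr(T_t=T)\,d_u(T).$$

After step $t$, consider the component in which qubit $u$ is orthogonal to $\cos(t\theta)|0\rangle+\sin(t\theta)|1\rangle$. Its norm is initially zero. A rotation followed by $V^u$ preserves this norm, so step $t$ increases it by at most $\sqrt{\delta_{t,u}}$. Since $2^L\theta=\pi/2$,
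$$\sqrt{\Pr(u\notin T_{\rm out})}\le\sum_t\sqrt{\delta_{t,u}} .$$

Apply Minkowski's inequality over $u$ and the coins. Use Lemma 3 for stable sets and $\sum_ud_u(T)\le4n$ for unstable ones. The square root of the expected number of missed elements is at most
$$\begin{aligned}\sum_t\Big(\mathbb E\sum_u\delta_{t,u}\Big)^{1/2}&\le\sum_{\ell=0}^L2^{L-\ell}\,2^\ell\theta\sqrt{40\gamma s_\ell}+2^L\sqrt{4n\,e^{-1/(2\gamma)}}\\&\le10\sqrt{\gamma(L+1)s}+\tfrac14\ \le\ \tfrac14(\sqrt s+1).\end{aligned}$$
The second line uses the Cauchy–Schwarz inequality. ∎

**Corollary 1.** *Under (1), except with negligible probability over the pool and the run, the output $X$ of $\mathrm{Collect}(q,a)$ satisfies*
$$\{j\in U:v(j)\ge a+Bh\}\ \subseteq\ X\ \subseteq\ A\cap U. \tag{3}$$

*Proof.* By Lemmas 1 and 4, we may assume that $\mathcal E$ holds, that $U$ is typical, and that all tests are ideal. The second inclusion follows.

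Let $c_b=|\{j\in U\setminus X:v(j)\ge a+bh\}|$. These counts never increase. While $c_B\ge1$, some $b\in\{1,\dots,B\}$ satisfies $c_{b-1}\le2c_b$, since otherwise $c_0>2^B\ge n$.

If this $b$ is chosen, Lemma 4 applies with $s\le c_b$. The new value of $c_b$ then has expectation at most $c_b/4$, so it is at most $c_b/2$ with probability at least $1/2$. Thus, while $c_B\ge1$, each iteration halves a positive count with conditional probability at least $1/(2B)$.

There can be at most $B(B+1)$ such halvings. Since $\gamma^{-2}/(2B)\ge1/\gamma\ge2B(B+1)$, a Chernoff bound shows that $c_B$ ends at zero except with negligible probability. ∎

We now turn to a whole phase. For the analysis, define a *corrected* algorithm that replaces any output violating (3) by $A\cap U$. The function $v$ of each sampler is defined from the corrected samplers that precede it, with their pools fixed. The real and corrected algorithms can be coupled to agree until the first replacement.

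As the collection grows, each $v(j)$ can only decrease. Together with (3), this gives the following property.

**(P)** Let $A$ and $q$ belong to a sampler of epoch $e\ge1$. Every corrected sampler of epoch $e-1$ returns a superset of a set distributed as $A(q/2)$.

**Lemma 5.** *In the corrected algorithm, every sampler of epoch $e\ge1$ satisfies (1).*

*Proof.* Take a draw $R$ from the preceding samplers. Activate three more samplers of epoch $e-1$ and one more of epoch $0$, chosen uniformly among the inactive ones. Call the enlarged set $R'$. If too few inactive samplers exist, set $R'=\Omega$.

Since $q\le2/m$, we have $1-(1-q/2)^3\ge q$. By (P), there is a coupling in which $R'\supseteq R\cup W$ and $W$ is independent of $R$.

Within an epoch, the active set is uniform given its size, both before and after the enlargement. Shifting a $\mathrm{Bin}(m,1/2)$ variable by one changes its law in total variation by its largest point probability, which is at most $1/\sqrt m$. Therefore
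$$\mathbb E\Delta_j(R\cup W)\ge\mathbb E\Delta_j(R')\ge v(j)-4/\sqrt m\ge v(j)-\eta .\qquad∎$$

By Corollary 1, the probability that a replacement ever occurs is negligible.

**Lemma 6.** *Fix all pools of a corrected phase. Let $(R,N)$ be its final draw, let $\mu=\mathbb EN$, and let $w=\gamma^3k$. Then:*

1. *$\mathbb E\Delta_j(R)\le1-\varepsilon$ for every $j$.*
2. *$\mathbb E[N-g(R)]\le w+3\varepsilon\mu$.*
3. *$\Pr(N<\mu/2)\le\varepsilon$.*

*Proof.* **Part 1.** Suppose $\mathbb E\Delta_j(R)>1-\varepsilon\ge a_K$. Then $v(j)\ge a_K$ for every sampler of epoch $K$. By (3), each of them returns $j$ with probability $2^Kp\ge1/m$. Hence
$$\mathbb E\Delta_j(R)\le\Pr(j\notin R)\le(1-1/(2m))^m<3/4,$$
a contradiction.

**Part 2.** Let $\mu_e$ be the contribution of epoch $e$ to $\mu$, so that $\mu_0=mpn/2=w$. Associate $\beta=q|A|$ with each sampler, taking $\beta=pn$ in epoch $0$. By (P), a sampler of epoch $e\ge1$ has $\beta\le4\mu_{e-1}/m$. Over all samplers, we obtain
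$$\max\beta\le4\mu/m,\qquad\sum\beta\le6\mu. \tag{4}$$

Build the draw one sampler at a time. Epoch $0$ contributes at most $w$ to $\mathbb E[N-g(R)]$. Suppose a later sampler is active and returns $X$, and let $R^-$ be the union of the earlier outputs. By submodularity and (3), the quantity $N-g(R)$ increases by
$$|X|-g(X\mid R^-)\le\sum_{j\in X}\big(1-\Delta_j(R^-)\big)+\sum_{j\in A\cap U}\Big[\Delta_j(R^-)-\Delta_j\big(R^-\cup((A\cap U)\setminus\{j\})\big)\Big].$$
The set $R^-$ is independent of $(X,U)$, and $v(j)\ge1-2\varepsilon$ on $A$. By (1), the expected increase is at most $2\varepsilon\,\mathbb E|X|+\eta\beta$. Each sampler is active with probability $1/2$, so (4) bounds the total by $w+2\varepsilon\mu+3\eta\mu\le w+3\varepsilon\mu$.

**Part 3.** The length $N$ is a sum of independent terms. Each is at most a binomial variable of mean $\beta$. Hence
$$\operatorname{Var}N\le\sum(\beta^2+\beta)\le6\mu(4\mu/m+1).$$
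Since $\mu\ge w\ge1/\gamma$, Chebyshev's inequality gives $\Pr(N<\mu/2)\le96/m+24\gamma\le\varepsilon$. ∎

These lemmas yield the main result.

**Theorem 1.** *For every $1\le k\le n$ and $0<\varepsilon\le1/8$, QGL returns a set $S$ with $|S|\le k$ and*
$$\mathbb Ef(S)\ge(1-1/e-10\varepsilon)f(OPT),$$
*using $\sqrt{n/k}\cdot(\varepsilon^{-1}\log n)^{\mathcal O(1)}$ queries.*

*Proof.* The case $k<\gamma^{-4}$ was handled in Section 3. Otherwise, feasibility follows from the budget counter.

*Queries.* There are at most $\gamma^{-2}$ phases. Each takes $\mathcal O(Km^2)$ draws, and each draw makes at most $Km$ calls to Collect. Each call performs $\gamma^{-2}2^L$ tests of $4m$ queries. Since $2^L=\mathcal O(\gamma^{-7}\sqrt{n/k})$ and $K^2\le1/\gamma$, the total is $\mathcal O(\gamma^{-56}\sqrt{n/k})$.

*Validity of $H$.* We analyze the corrected algorithm and stop it if $H$ becomes invalid. Initially $H$ is valid. By Lemma 6 and Markov's inequality, in each phase and for each $j$,
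$$\Pr\big(\Delta_j(R)>1-\varepsilon/2\big)\le\frac{1-\varepsilon}{1-\varepsilon/2}\le1-\varepsilon/2 .$$
Marginal gains never increase, and there are $1/\gamma$ phases before each reduction of $H$. A given reduction therefore makes $H$ invalid with probability at most $ne^{-\varepsilon/(2\gamma)}$, which is negligible.

*One phase.* Condition on the past and on the pools. Let $y=\min\{N,\kappa\}$ be the budget spent, and let $HG$ be the increase in $f(S)$. Then $0\le G\le y$.

By submodularity, $y$ uniformly chosen entries of the list have expected $g$-value at least $(y/N)g(R)$. Put $\nu=\min\{\mu/2,\kappa\}$. If $N\ge\mu/2$, then $y\ge\nu$ and $y/N\le2\nu/\mu\le1$. If $N<\mu/2$, then $y-G\le\nu$. Since $N-g(R)\ge0$, Lemma 6 gives
$$\mathbb E[y-G]\le\frac{2\nu}\mu(w+3\varepsilon\mu)+\varepsilon\nu\le w+7\varepsilon\nu\le w+8\varepsilon\,\mathbb Ey,$$
where the last step uses $\mathbb Ey\ge(1-\varepsilon)\nu$. Summing over phases,
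$$\mathbb E\sum_i(y_i-G_i)\le\gamma^{-2}w+8\varepsilon k\le9\varepsilon k. \tag{5}$$

*All phases.* Let $\Gamma=f(OPT)-f(S)$. While $H$ is valid, $0\le\Gamma\le kH$. Phase $i$ therefore multiplies $\Gamma$ by at most $1-G_i/k\le e^{-G_i/k}$.

If the budget is exhausted, then $\sum_iy_i=k$. With $z=\frac1k\sum_i(y_i-G_i)\in[0,1]$, the final gap satisfies
$$\Gamma\le e^{-1+z}f(OPT)\le(1/e+z)f(OPT).$$
If instead all phases finish, then $H\le e^{-\varepsilon/(2\gamma)}f(\Omega)\le\varepsilon f(\Omega)/n$. Since $f(OPT)\ge(k/n)f(\Omega)$, we obtain $\Gamma\le\varepsilon f(OPT)\le f(OPT)/e$.

By (5), these outcomes contribute at most $(1/e+9\varepsilon)f(OPT)$ to the expected gap. A replacement or an invalid $H$ occurs with probability at most $\varepsilon$, which completes the proof. ∎

**Remark 2.** Every output has value at most $f(OPT)$. By Markov's inequality, the best of $\mathcal O(\varepsilon^{-1}\log(1/\delta))$ independent runs has value at least $(1-1/e-11\varepsilon)f(OPT)$ with probability at least $1-\delta$.

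## 5 Lower Bound

The next result applies the hybrid method of Bennett et al. (1997) in the manner of the parallel search bound of Zalka (1999). We include it to show that Theorem 1 is tight, and claim no novelty for the method.

**Theorem 2.** *Let $k\le n/2$ and $0<\alpha\le1$. Any quantum algorithm with ratio $\alpha$ and at most $Q$ queries satisfies $2Q+1\ge\alpha\sqrt{n/(12k)}$.*

*Proof.* Let $c=\lceil2/\alpha\rceil\le3/\alpha$. For $O\subseteq\Omega$, define the monotone submodular function
$$f_O(X)=\min\{ck,\ c|X\cap O|+|X|\}.$$
Choose a uniform $k$-set $O$ and a uniform element $u\in O$. The optimum is $ck$, and the output satisfies $f_O(S)\le c|S\cap O|+k$. Hence
$$\Pr(u\in S)=\mathbb E|S\cap O|/k\ge\alpha-1/c\ge\alpha/2 .$$

Let $O'=O\setminus\{u\}$. The functions $f_O$ and $f_{O'}$ differ only on sets $X$ with $u\in X$ and $|X|<ck$. Given $O'$, the element $u$ is uniform among at least $n/2$ elements. In the run on $f_{O'}$, each query therefore has expected squared amplitude at most $2ck/n$ on these sets, and the output contains $u$ with probability at most $2k/n$.

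Replace the oracle one query at a time. The triangle inequality in mean square gives
$$\sqrt{\alpha/2}\le\sqrt{2k/n}+2Q\sqrt{2ck/n}\le(2Q+1)\sqrt{6k/(\alpha n)} .\qquad∎$$

## 6 Conclusion

For every fixed ratio in $(0,1-1/e)$, the quantum query complexity of monotone submodular maximization under a cardinality constraint is $\sqrt{n/k}$, up to factors polylogarithmic in $n$. The upper bound comes from making greedy decisions with empirical gains in superposition, and from using submodularity to bound the disturbance caused by uncertain decisions.

The result is asymptotic and concerns queries only. The polylogarithmic factor is large, and we do not claim a sublinear gate count. Reducing this factor and extending the method to matroid constraints or non-monotone objectives remain open.

## A Proof of Lemma 1

### A.1 Probability of the Clean Event

For each $j$, both $\frac1m\sum_r\Delta_j(R_r)$ and $\mathbb E_W\lambda_j(W)$ are averages of $m$ independent variables in $[0,1]$. The first has mean $v(j)$, and the second has mean at most $\eta$ by (1). Hoeffding's inequality bounds the probability of each one-sided deviation of size $\eta$ by $e^{-2m\eta^2}=e^{-2/\gamma}$. Hence $\mathcal E$ fails with probability at most $3ne^{-2/\gamma}$.

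### A.2 Probability of a Typical Sample

Fix a pool satisfying $\mathcal E$ and an element $j$. Put $\tilde\lambda(X)=\mathbb E_{M\sim\Omega(\rho)}\lambda_j(X\cap M)$. Let $W_1,\dots,W_{1/\rho}$ be independent copies of $W$, and let $W^*$ be their union.

The set $W$ includes elements independently. Given $W^*$, each $W_i$ therefore contains the elements of $W^*$ independently, each with probability at least $\rho$. Since $\lambda_j$ is non-decreasing,
$$\tilde\lambda(W^*)/\rho\le\mathbb E\Big[\sum_i\lambda_j(W_i)\ \Big|\ W^*\Big].$$
Jensen's inequality and the bound $e^z\le1+2z$ on $[0,1]$ give
$$\mathbb E\,e^{\tilde\lambda(W^*)/\rho}\le\big(\mathbb E\,e^{\lambda_j(W)}\big)^{1/\rho}\le(1+4\eta)^{1/\rho}\le e^{4\eta/\rho}.$$
As $W_1\subseteq W^*$, Markov's inequality yields $\Pr(\tilde\lambda(W)>5\eta)\le e^{-\eta/\rho}=e^{-1/\gamma}$. By a union bound over $j$, the set $W$ is unstable with probability at most $ne^{-1/\gamma}$.

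Finally, for $U\sim\Omega(q)$, the set $(A\cap U)\cup\Omega(p)$ has the law of $W$. A second application of Markov's inequality shows that $U$ fails to be typical with probability at most $ne^{-1/(2\gamma)}$. ∎
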